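\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Optimality of the Maddah-Ali--Niesen Scheme for Large Libraries under Linear Delivery, Request-Only Delivery or Causal Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The decentralized coded caching scheme of Maddah-Ali and Niesen is within a factor $1.5$ of their centralized scheme. It is not known whether the centralized scheme is itself optimal for large libraries: once coded caches are allowed, the general converse leaves a factor of $2$. In this paper, we prove that the centralized scheme has exactly the optimal worst-case rate, for every number of users $K\ge2$ and every cache size, in three settings. Each setting leaves one of the two phases completely unrestricted. With $N$ files, they are:
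(i) arbitrary placement and linear delivery, for $N\geq\max\{K(K+1)/2,(K^3-K)/6\}$;
(ii) arbitrary placement and any delivery that depends only on the requested files, for $N\geq K(K+1)/2$;
(iii) arbitrary delivery and any placement that encodes the files separately, or causally with equal memory per file, for $N\geq K$.
In these settings, $1.5$ is therefore the exact worst-case gap between the decentralized scheme and the best scheme. The case in which neither phase is restricted remains open.
\end{abstract}

\section{Introduction}\label{sec_introduction}

In a caching network, a server fills the memories of its users before their requests are known, and later serves all the requests with one broadcast. Maddah-Ali and Niesen showed that a joint design of these two phases lets one coded transmission help many users at once. They gave a \emph{centralized} scheme \cite{MN}, in which the server coordinates the caches, and a \emph{decentralized} scheme \cite{MNdec}, in which the caches are filled independently. Yan, Tang and Chen \cite{YTC} proved that the ratio of the two rates lies between $1$ and $1.5$.

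That result compares two particular schemes. To read it as the loss from using the decentralized scheme, one has to know that the centralized scheme cannot be improved. This is known for uncoded caches when there are at least as many files as users \cite{WTP,YMAexact}. However, coded caches can lower the centralized rate when the library is small \cite{MN,CFL,GV}, and coding within each file can lower the decentralized rate \cite{WU}. General converses were developed in \cite{MN,GR,TianCache,YMA}, among other works. For large libraries, Yu, Maddah-Ali and Avestimehr \cite{YMA} proved that the centralized scheme is within a factor $2$ of optimal. They also proved that it becomes optimal as the library grows if there are at most five users, if the caches together hold at most one copy of the library, or if each cache holds roughly half of the library or more. The range in between contains the main operating regime of coded caching, with many users whose caches are individually small and jointly large.

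In this paper, we determine the exact optimal rate for large libraries, over the whole memory range, under any one of the following conditions.
\begin{itemize}
\item The broadcast is a linear function of the library. The caches are arbitrary.
\item The broadcast is an arbitrary function of the requested files alone. The caches are arbitrary.
\item The caches encode the files separately or causally, by arbitrary functions. The broadcast is arbitrary.
\end{itemize}
In each case the answer is the piecewise linear rate of the centralized scheme, so even its memory sharing step loses nothing. The required library sizes are finite and explicit.

We use two converse arguments. The first applies a cut-set bound to Reed--Solomon coded copies of the library, with a different copy for each user, and adds the resulting bounds over the dimension of the code. For dimension one, that cut-set bound is the enhanced cut-set bound of \cite[Lemma~2]{YMA}. Reed--Solomon evaluations indexed by the users have been used to construct caching schemes \cite{Tun}, whereas here they serve only to couple random variables. The second argument lets all the users step through an ordered list of files, one position per broadcast. It was suggested by the rank recursion of Prakash and Krishnan \cite{PK}, who found a piecewise linear tradeoff of similar form for linear exact-repair storage codes. Tian \cite{TianRepair} recently established that storage tradeoff for arbitrary codes. We do not use either storage theorem.

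Section~\ref{sec_model} describes the model and the known bounds. The main result is stated in Section~\ref{sec_results} and proved in Section~\ref{sec_proof}. Section~\ref{sec_conclusion} discusses what is left open.

\section{Network Model and Coded Caching Schemes}\label{sec_model}

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. For an index set $T$, we write $W_T=(W_n)_{n\in T}$, and similarly for other variables.

\subsection{Network Model}

A server holds $N$ independent files $W=(W_1,\dots,W_N)$, each uniformly distributed and of size $F$ bits. It reaches $K\geq2$ users over an error-free broadcast link. We assume $N\geq K$ throughout.
\begin{enumerate}
\item In the \emph{placement phase}, user $k$ stores $Z_k=\phi_k(W)$, of at most $MF$ bits, where $M\in(0,N]$.
\item In the \emph{delivery phase}, a demand $d=(d_1,\dots,d_K)\in[N]^K$ is revealed. The server broadcasts $X_d=\psi_d(W)$, of at most $RF$ bits. User $k$ estimates $W_{d_k}$ from $(Z_k,X_d)$.
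\end{enumerate}
A rate $R$ is \emph{achievable} in a class of schemes if, for every $\epsilon>0$, the class contains schemes with arbitrarily large $F$ whose error probability is at most $\epsilon$ for every user and every demand. The \emph{optimal rate} of the class is the infimum of its achievable rates.

A scheme may also depend on a random seed that is independent of the files, as decentralized schemes do. There is then a seed value for which all $KN^K$ error probabilities are at most $KN^K\epsilon$. Hence it suffices to prove converses for deterministic schemes.

We consider the following classes. None of them restricts the decoders.
\begin{itemize}
\item \emph{Linear delivery.} The files are vectors over a finite field, and every $\psi_d$ is linear over that field. It may involve all $N$ files.
\item \emph{Request-only delivery.} Every $X_d$ is a function of $W_{d_1},\dots,W_{d_K}$.
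\item \emph{Separate or causal placement.} The library is partitioned into $B\geq K$ blocks of $N/B$ files each, and every cache consists of $B$ segments. The placement is \emph{separate} if the $b$-th segment is a function of the $b$-th block; the segment lengths may differ. It is \emph{causal} if the $b$-th segment is a function of the first $b$ blocks and has at most $MF/B$ bits.
\end{itemize}
With $B=N$, separate placement allows any coding within files. Causal placement also allows coding across files: the files arrive one by one, and each arrival lets a user append $MF/N$ bits that may depend on everything seen so far.

\subsection{Known Schemes and Bounds}

For $N\geq K$, let $R_C(M)$ be the piecewise linear function through the points
\begin{align}
\left(\frac{tN}{K},\ \frac{K-t}{t+1}\right),\qquad t=0,1,\dots,K,\label{eq_RC}
\end{align}
and let
\begin{align*}
R_D(M)=\frac{N-M}{M}\left(1-\left(1-\frac MN\right)^K\right).
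\end{align*}

\begin{theorem}[\cite{MN,MNdec,YTC}]\label{thm_known}
The centralized and decentralized schemes achieve $R_C(M)$ and $R_D(M)$, respectively. For $M\in(0,N)$,
\begin{align*}
1\leq \frac{R_D(M)}{R_C(M)}\leq1.5,
\end{align*}
and the ratio equals $1.5$ when $K=2$ and $M=N/2$.
\end{theorem}

The centralized scheme stores $MF/N$ uncoded bits of every file and sends XORs of bits of the requested files. It therefore belongs to all the classes above.

\begin{theorem}[{\cite[Theorem 1 and (21)]{YMA}}]\label{thm_yma}
If $N\geq K(K+1)/2$, then every rate $R$ achievable by unrestricted schemes satisfies $R\geq R_C(M)/2$. If in addition $M\leq N/K$, then $R\geq R_C(M)$.
\end{theorem}

\section{Main Results}\label{sec_results}

\begin{theorem}\label{thm_main}
Let $N\geq K\geq2$, $M\in(0,N]$ and $s=\lceil KM/N\rceil$. The optimal rate equals $R_C(M)$ for each of the following classes:
\begin{enumerate}
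\item arbitrary placement and linear delivery, provided that
\begin{align}
N\geq\frac{K^3-K}{s(s+1)};\label{eq_threshold}
\end{align}
\item arbitrary placement and request-only delivery, provided that $N\geq K(K+1)/2$;
\item separate or causal placement and arbitrary delivery.
\end{enumerate}
Moreover, for every $N\geq K$, the optimal rates of the first two classes are at least
\begin{align}
R_C\left(\min\left\{N,\ \frac{N}{N-K+1}M\right\}\right).\label{eq_allN}
\end{align}
\end{theorem}

Condition \eqref{eq_threshold} has two convenient forms. If $M\geq\sqrt{KN}$, then $Ns^2\geq K^3$, so it holds for every $N\geq K$. If
\begin{align*}
N\geq\max\left\{\frac{K(K+1)}2,\ \frac{K^3-K}{6}\right\},
\end{align*}
then it holds for all $s\geq2$, while Theorem~\ref{thm_yma} covers $s=1$. For such libraries, no scheme with linear delivery improves on $R_C$ at any cache size.

The second part assumes the same library size as Theorem~\ref{thm_yma}. Thus the factor $2$ in that theorem disappears entirely if the server does not use unrequested files.

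As an example, the first case left open in \cite{YMA} as $N\to\infty$ is $K=6$ and $1/6<M/N<1/3$. Here Theorem~\ref{thm_main} gives the exact rate $11/3-7M/N$ in the three classes, for $N\geq35$, $N\geq21$ and $N\geq6$, respectively.

The theorem also turns the comparison of \cite{YTC} into a comparison with the optimum.

\begin{corollary}\label{cor_gap}
Let $R^\star(M)$ be the optimal rate of one of the three classes, under the corresponding condition on $N$ in Theorem~\ref{thm_main}, and let $M<N$. Then
\begin{align*}
1\leq\frac{R_D(M)}{R^\star(M)}\leq\min\left\{1.5,\ 1+\frac{N}{KM}\right\}.
\end{align*}
The value $1.5$ is attained when $K=2$, $N\geq3$ and $M=N/2$.
\end{corollary}

Indeed, $R^\star=R_C$, so Theorem~\ref{thm_known} applies. The remaining bound follows from $R_D(M)\leq(1-q)/q$ and $R_C(M)\geq K(1-q)/(1+Kq)$, where $q=M/N$ and the second inequality is due to convexity. In these settings, the decentralized scheme is therefore asymptotically optimal whenever $KM/N\to\infty$.

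\section{Proofs of Theorem \ref{thm_main}}\label{sec_proof}

Achievability is given by Theorem~\ref{thm_known}, so only the converses have to be proved.

\subsection{Preliminaries}

Set $q=M/N$. For $m\in[K]$, define the decreasing affine function $L_m$ by
\begin{align}
\binom{m+1}{2}L_m(p)=mK-\binom m2-\binom{K+1}{2}p.\label{eq_L}
\end{align}
Substitution gives
\begin{align*}
L_m\left(\frac{m-1}K\right)=\frac{K-m+1}{m},\qquad L_m\left(\frac mK\right)=\frac{K-m}{m+1}.
\end{align*}
So $L_m$ is the line through two consecutive points of \eqref{eq_RC}, with memory normalized by $N$. Since $R_C$ is convex,
\begin{align}
R_C(M)=L_s(q),\qquad R_C(pN)=\max_{m\in[K]}L_m(p)\quad\text{for }p\in[0,1].\label{eq_max}
\end{align}

Fix a scheme with error probability at most $\epsilon$. By Fano's inequality,
\begin{align}
H(W_{d_k}\mid Z_k,X_d)\leq\eta F\qquad\text{for all }k\text{ and }d,\label{eq_fano}
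\end{align}
where $\eta=\epsilon+1/F$. For an achievable rate, $\eta$ can be taken arbitrarily small.

Let $\mathbb E$ denote the average over independent, uniformly random relabelings of the users and of the files. The information that a cache carries about one more file is measured by
\begin{align*}
c_j=\frac1F\,\mathbb E\, I(Z_1;W_j\mid W_{[j-1]}),\qquad j\in[N].
\end{align*}
We also put
\begin{align}
N'=N-K+1,\qquad q'=\frac1{N'}\sum_{j=K}^Nc_j=\frac{\mathbb E\,H(Z_1\mid W_{[K-1]})}{N'F}.\label{eq_qprime}
\end{align}

\begin{lemma}\label{lem_c}
For any placement, $c_1\leq c_K\leq q'\leq M/N'$ and
\begin{align}
q'-q\leq\frac{K-1}{N}(q'-c_1).\label{eq_c1}
\end{align}
If $N\geq K(K+1)/2$, then also
\begin{align}
\sum_{j=1}^Kjc_j\leq\binom{K+1}2q.\label{eq_c2}
\end{align}
\end{lemma}

Lemma~\ref{lem_c} is proved in the Appendix. The next lemma is the basis of the second and third parts of the theorem.

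\begin{lemma}\label{lem_shift}
Let $A_1,\dots,A_K$ be disjoint groups of $g$ files each. Let $U$ consist of all the remaining files. If the delivery is request-only, $U$ may instead be a constant. Then, for every $m\in[K]$,
\begin{align}
\frac1{gF}\sum_{k=1}^KI(Z_k;A_{[K]}\mid A_{[k-1]},U)\geq mK-\binom m2-\binom{m+1}2R-mK\eta.\label{eq_shift}
\end{align}
\end{lemma}

\begin{proof}
Consider $m$ rounds. In round $i$, user $k$ requests the $g$ files of $A_{\min\{k+i-1,K\}}$, one after another. Let $Y_i$ collect the $g$ broadcasts of that round. For either choice of $U$, the variable $Y_i$ is a function of $(A_{[K]},U)$. Also, $H(Y_i)\leq gRF$, and by \eqref{eq_fano},
\begin{align*}
H(A_{k+i-1}\mid Z_k,Y_i)\leq g\eta F\qquad\text{if }k+i-1\leq K.
\end{align*}
For $0\leq i\leq\min\{m,K-k+1\}$, define
\begin{align*}
G_{k,i}=I(Z_k;A_{[K]}\mid Y_{[i]},A_{[k+i-1]},U)\geq0.
\end{align*}
For $i\geq1$, the chain rule gives
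\begin{align*}
G_{k,i-1}-G_{k,i}
&=I(Z_k;Y_i,A_{k+i-1}\mid Y_{[i-1]},A_{[k+i-2]},U)\\
&\geq I(Z_k;A_{k+i-1}\mid Y_{[i]},A_{[k+i-2]},U)\\
&\geq H(A_{k+i-1}\mid Y_{[i]},A_{[k+i-2]},U)-g\eta F.
\end{align*}
Add these inequalities over $i\in[m]$ and $k\in[K-i+1]$. The left sides telescope in $i$, so their total is at most $\sum_kG_{k,0}$. For fixed $i$, the entropies on the right add up to
\begin{align*}
H(A_i,\dots,A_K\mid Y_{[i]},A_{[i-1]},U)\geq(K-i+1)gF-igRF,
\end{align*}
because the files are independent. Summing over $i$ yields \eqref{eq_shift}.
\end{proof}

\subsection{Proof for Linear Delivery}

Fix $m\in[K]$. We will show that
\begin{align}
R+K\eta\geq L_m(q')+(q'-c_1).\label{eq_linear}
\end{align}

Let $\mathbb F$ be the field of the scheme. We may assume that $|\mathbb F|\geq K$. To see this, take an extension field of sufficiently large degree $e$, and use a basis to identify a library over the extension with $e$ libraries over $\mathbb F$. Run the scheme on each of these $e$ libraries. The resulting delivery maps are linear over the extension, the values of $M$ and $R$ and the $c_j$ are unchanged, and \eqref{eq_fano} holds with the same $\eta$.

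\subsubsection*{Step 1. Coded copies of the library}
Let $\mathcal W$ be the vector space of all library values, and fix distinct points $x_1,\dots,x_K\in\mathbb F$. For $0\leq\mu\leq m$, let $w(z)$ be a uniformly random polynomial of degree less than $\mu$ with coefficients in $\mathcal W$. For $\mu=0$, it is the zero polynomial. Its component $w_n(z)$ corresponds to file $n$, and $w_T$ denotes the polynomials $(w_n(z))_{n\in T}$.

Independently of $w$, draw independent uniform elements $a_k\in\mathcal W$ and $\lambda_k\in\mathbb F\setminus\{0\}$ for $k\in[K]$. Put $\Theta=(a_k,\lambda_k)_{k\in[K]}$. User $k$ is given its own library and the corresponding cache,
\begin{align*}
V_k=a_k+\lambda_kw(x_k),\qquad C_k=\phi_k(V_k).
\end{align*}
Each $V_k$ is uniform on $\mathcal W$. We write $H_\mu$ and $I_\mu$ for entropy and mutual information in this model.

Let $T$ be a uniformly random set of $K-1$ files, independent of the labeling of the users. For $0\leq j\leq K$, define
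\begin{align*}
h_\mu(j)=\frac1{N'F}\,\mathbb E\,H_\mu(w\mid\Theta,C_{[j]},w_T),
\end{align*}
where the average includes $T$. Then $h_0(j)=0$, $h_\mu(0)=\mu$ and $h_\mu(j)\geq0$. The files of $V_k$ indexed by $T$ are determined by $(\Theta,w_T)$, so $H_\mu(C_k\mid\Theta,w_T)\leq H(Z_k\mid W_T)$. Together with \eqref{eq_qprime}, this gives
\begin{align}
h_m(j)\geq m-jq'.\label{eq_hlower}
\end{align}

\subsubsection*{Step 2. Revealing one copy lowers the degree}
For $\mu\geq1$ and $j\in[K]$, we claim that
\begin{align}
\frac1{N'F}\,\mathbb E\,H_\mu(w(x_j)\mid\Theta,C_{[j]},w_T)=h_\mu(j)-h_{\mu-1}(j-1).\label{eq_degree}
\end{align}
Write $w(z)=v+(z-x_j)w'(z)$, where $v=w(x_j)$. Then $w'$ is a uniform polynomial of degree less than $\mu-1$, independent of $v$. For $k\neq j$,
\begin{align*}
V_k=a_k'+\lambda_k'w'(x_k),\qquad a_k'=a_k+\lambda_kv,\qquad\lambda_k'=\lambda_k(x_k-x_j).
\end{align*}
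Put $(a'_j,\lambda'_j)=(a_j,\lambda_j)$ and $\Theta'=(a_k',\lambda_k')_{k\in[K]}$. For each value of $v$, the map $\Theta\mapsto\Theta'$ is a bijection. Hence $\Theta'$ has the same law as $\Theta$, and $v$, $w'$, $\Theta'$ are independent.

Given $(v,\Theta')$, the cache $C_j$ is known. The caches $C_1,\dots,C_{j-1}$ are generated from $(w',\Theta')$ exactly as in the model with parameter $\mu-1$. Therefore
\begin{align*}
H_\mu(w\mid\Theta,C_{[j]},w_T,w(x_j))=H_{\mu-1}(w\mid\Theta,C_{[j-1]},w_T),
\end{align*}
and \eqref{eq_degree} follows by the chain rule. No property of the functions $\phi_k$ has been used.

\subsubsection*{Step 3. A cut-set bound for the copies}
Let $\mu\geq1$, and let $d$ be a demand with distinct entries. Apply $\psi_d$ to each coefficient of $w$, and call the resulting polynomial $\xi(z)$. It has entropy at most $\mu RF$. Since $\psi_d$ is linear,
\begin{align*}
\psi_d(V_j)=\psi_d(a_j)+\lambda_j\xi(x_j).
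\end{align*}
Thus $(\xi,\Theta)$ determines the broadcast for each of the $K$ libraries. Put $E_j=w_{d_j}(x_j)$. Applying \eqref{eq_fano} to the library $V_j$ gives $H_\mu(E_j\mid\Theta,\xi,C_j)\leq\eta F$. Consequently,
\begin{align}
\mu RF&\geq I_\mu(\xi;C_{[K]},E_{[K]}\mid\Theta)\notag\\
&\geq\sum_{j=1}^KI_\mu(\xi;E_j\mid\Theta,C_{[j]},E_{[j-1]})\notag\\
&\geq\sum_{j=1}^KH_\mu(E_j\mid\Theta,C_{[j]},E_{[j-1]})-K\eta F.\label{eq_cut}
\end{align}
We average over the labelings of the users and over all such demands $d$, and bound the $j$-th term in two cases.

\emph{Case $j>\mu$.} Take $T=\{d_k:k\neq j\}$. Then $w_T$ determines $E_{[j-1]}$. Moreover, given $T$, the index $d_j$ is uniform on the $N'$ files outside $T$. By subadditivity of entropy and \eqref{eq_degree},
\begin{align*}
\frac1F\,\mathbb E\,H_\mu(E_j\mid\Theta,C_{[j]},E_{[j-1]})
&\geq\frac1{N'F}\,\mathbb E\sum_{n\notin T}H_\mu(w_n(x_j)\mid\Theta,C_{[j]},w_T)\\
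&\geq h_\mu(j)-h_{\mu-1}(j-1).
\end{align*}

\emph{Case $j\leq\mu$.} The values $w(x_1),\dots,w(x_j)$ are independent and uniform. Hence
\begin{align*}
\frac1F\,\mathbb E\,H_\mu(E_j\mid\Theta,C_{[j]},E_{[j-1]})=\frac1F\,\mathbb E\,H(W_{d_j}\mid Z_j)=1-c_1.
\end{align*}
The components of these values outside $T$ remain independent and uniform given $w_T$. So the left side of \eqref{eq_degree} equals $\mathbb E\,H(W\mid Z_j,W_T)/(N'F)=1-q'$. It follows that
\begin{align*}
1-c_1=h_\mu(j)-h_{\mu-1}(j-1)+(q'-c_1).
\end{align*}

Let $S_\mu=\sum_{j=1}^Kh_\mu(j)$. Substituting both cases into \eqref{eq_cut}, we obtain
\begin{align}
\mu R+K\eta&\geq S_\mu-\sum_{j=0}^{K-1}h_{\mu-1}(j)+\mu(q'-c_1)\notag\\
&\geq S_\mu-S_{\mu-1}-(\mu-1)+\mu(q'-c_1),\label{eq_level}
\end{align}
where we used $h_{\mu-1}(0)=\mu-1$ and $h_{\mu-1}(K)\geq0$.

\subsubsection*{Step 4. Summing over the degrees}
Add \eqref{eq_level} over $\mu\in[m]$. We have $S_0=0$, and $S_m\geq mK-\binom{K+1}2q'$ by \eqref{eq_hlower}. Therefore
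\begin{align*}
\binom{m+1}2R+mK\eta\geq mK-\binom m2-\binom{K+1}2q'+\binom{m+1}2(q'-c_1).
\end{align*}
Dividing by $\binom{m+1}2\geq m$ proves \eqref{eq_linear}.

Now take $m=s$. By \eqref{eq_L} and \eqref{eq_c1},
\begin{align*}
R+K\eta&\geq L_s(q)-\frac{K(K+1)}{s(s+1)}(q'-q)+(q'-c_1)\\
&\geq L_s(q)+\left(1-\frac{K^3-K}{s(s+1)N}\right)(q'-c_1).
\end{align*}
The last term is nonnegative under \eqref{eq_threshold}, since $q'\geq c_1$. Dropping it and letting $\eta\to0$ gives $R\geq L_s(q)=R_C(M)$.

For any $N\geq K$, \eqref{eq_linear} and Lemma~\ref{lem_c} also give $R+K\eta\geq L_m(M/N')$ for all $m\in[K]$. By \eqref{eq_max}, this proves \eqref{eq_allN} when $M\leq N'$. When $M>N'$, the bound \eqref{eq_allN} is zero.

\subsection{Proof for Request-Only Delivery}

Apply Lemma~\ref{lem_shift} with $g=1$, $A_j=W_j$ and $U$ constant, and average over all relabelings. By the chain rule, the left side of \eqref{eq_shift} becomes
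\begin{align*}
\sum_{k=1}^K\sum_{j=k}^Kc_j=\sum_{j=1}^Kjc_j.
\end{align*}
If $N\geq K(K+1)/2$, this is at most $\binom{K+1}2q$ by \eqref{eq_c2}. Comparing \eqref{eq_shift} with \eqref{eq_L} then gives $R+K\eta\geq L_m(q)$. Taking $m=s$ and letting $\eta\to0$ proves the second part.

For any $N\geq K$, the $c_j$ are nondecreasing (see the Appendix), so the same sum is at most $\binom{K+1}2c_K\leq\binom{K+1}2M/N'$. Thus $R+K\eta\geq L_m(M/N')$ for all $m\in[K]$, and \eqref{eq_allN} follows as before.

\subsection{Proof for Separate or Causal Placement}

Let $g=N/B$, so that $MF/B=qgF$. We apply Lemma~\ref{lem_shift} with $U$ consisting of all the files outside $A_1,\dots,A_K$.

\subsubsection*{Case of causal placement}
Let $A_1,\dots,A_K$ be the last $K$ blocks, in their given order. Then $(A_{[k-1]},U)$ determines all but the last $K-k+1$ segments of $Z_k$. Hence
\begin{align}
I(Z_k;A_{[K]}\mid A_{[k-1]},U)\leq H(Z_k\mid A_{[k-1]},U)\leq(K-k+1)qgF.\label{eq_tail}
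\end{align}

\subsubsection*{Case of separate placement}
Let $A_1,\dots,A_K$ be a uniformly random ordered selection of distinct blocks. Then $(A_{[k-1]},U)$ determines all the segments of $Z_k$ except those of $A_k,\dots,A_K$. Each of these has average length at most $MF/B$. So \eqref{eq_tail} holds on average.

In both cases, the left side of \eqref{eq_shift}, or its average, is at most $\binom{K+1}2q$. Hence $R+K\eta\geq L_s(q)$, and letting $\eta\to0$ completes the proof of Theorem~\ref{thm_main}.

\section{Conclusions}\label{sec_conclusion}

We proved that the centralized scheme of Maddah-Ali and Niesen has the optimal worst-case rate under linear delivery, under request-only delivery, and under separate or causal placement, for the library sizes given in Theorem~\ref{thm_main}. The other phase is arbitrary in each case. In these settings, the constant $1.5$ of Yan, Tang and Chen is the exact worst-case loss of the decentralized scheme relative to the best scheme.

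We have not settled the unrestricted problem, but the results narrow it. Suppose that $N\geq\max\{K(K+1)/2,(K^3-K)/6\}$ and that some scheme beats $R_C(M)$. Then its caches must be coded across files, its broadcast must depend on files that nobody requested, and its broadcast must be nonlinear. Whether such a scheme exists is open. We also do not know whether the cubic library size for linear delivery can be reduced.

\appendix[Proof of Lemma \ref{lem_c}]

Since the files are independent,
\begin{align*}
I(Z_k;W_n\mid W_T)=F-H(W_n\mid Z_k,W_T)\qquad\text{for }n\notin T.
\end{align*}
The right side cannot decrease when $T$ is enlarged. Averaging and using the chain rule, we get
\begin{align}
0\leq c_1\leq c_2\leq\dots\leq c_N,\qquad\sum_{j=1}^Nc_j\leq M.\label{eq_mono}
\end{align}
This implies $c_1\leq c_K\leq q'\leq M/N'$.

\subsubsection*{Proof of \eqref{eq_c1}}
By \eqref{eq_mono},
\begin{align*}
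Nq=M\geq(K-1)c_1+N'q'=Nq'-(K-1)(q'-c_1).
\end{align*}

\subsubsection*{Proof of \eqref{eq_c2}}
Put $c_0=0$ and $\delta_\ell=c_\ell-c_{\ell-1}\geq0$. Then
\begin{align*}
\sum_{j=1}^Kjc_j=\sum_{\ell=1}^K\left(\binom{K+1}2-\binom\ell2\right)\delta_\ell,
\qquad
q\geq\sum_{\ell=1}^N\left(1-\frac{\ell-1}N\right)\delta_\ell.
\end{align*}
For every $\ell\in[K]$, the assumption $N\geq\binom{K+1}2$ gives
\begin{align*}
\binom\ell2\geq\ell-1\geq\binom{K+1}2\frac{\ell-1}{N}.
\end{align*}
Comparing the coefficients of each $\delta_\ell$ proves \eqref{eq_c2}.

\end{document}
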